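# Approximating moment relaxations with constant trace to constant accuracy is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there is an absolute constant $\varepsilon>0$ such that approximating the order-$k$ moment relaxation of MAX-CUT within relative error $\varepsilon$ is EXPTIME-complete when $k$ is part of the input. The graphs are simple and unweighted, and the relaxations are strictly feasible and have constant trace. Consequently, with no complexity assumption, every deterministic algorithm for this task needs time exponential in a power of the number of vertices. No algorithm achieves this accuracy in polynomial memory unless PSPACE = EXPTIME.

## 1 Introduction

This paper asks how far the cost of a moment relaxation can be reduced by giving up accuracy. Mai, Lasserre, Magron and Wang [1] showed that the moment relaxations of a polynomial optimization problem (POP) with a ball constraint can be given the constant trace property (CTP). They use this to run first-order methods that keep the moment matrix implicit, return the optimal value, and aim at a relative error of 1%. We show that, for growing order and a small enough fixed accuracy, these concessions do not make the problem tractable.

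For a graph $G$ on $n$ vertices, consider the POP

$$\max\{\mathrm{cut}(x):x_v^2=1\text{ for all }v\},\qquad \mathrm{cut}(x):=\sum_{uv\in E(G)}\frac{1-x_ux_v}{2}.$$

A *pseudo-expectation of order $k$* is a linear functional $L$ on the functions of degree at most $2k$ on $\{\pm1\}^n$ such that $L(1)=1$ and $L(p^2)\ge0$ whenever $\deg p\le k$. The order-$k$ moment relaxation is

$$\tau_k(G):=\max\{L(\mathrm{cut}):L\text{ is a pseudo-expectation of order }k\}.$$

Its moment matrix has unit diagonal, so CTP holds. In the multilinear basis, the identity matrix is a strictly feasible point.

**Time, storage and accuracy.** For fixed $k$, the value $\tau_k(G)$ can be approximated in polynomial time [2], with an exponent that grows with $k$. Two observations suggest that low accuracy might be much cheaper.

- **Time.** For $k=1$ and regular graphs, constant accuracy is attainable in nearly linear time [3].
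- **Storage.** The maximum cut itself can be computed in polynomial memory. One might expect the same of a rough estimate of its relaxation.

Table 1 lists the relevant lower bounds. To our knowledge, the best previous hardness result for constant accuracy is NP-hardness, which follows from [4] because $\tau_n(G)$ is the maximum cut. Bounds on the size of certificates or formulations do not constrain an algorithm that returns only a number.

*Table 1. Lower bounds for the hierarchy and related problems.*

| Problem | Lower bound | Reference |
|---|---|---|
| Constant accuracy for $\tau_k$, $k$ in the input | NP-hard | [4] |
| Exactness of $\tau_1$ | NP-complete | [5] |
| Size of sum-of-squares certificates of degree $k$ | $n^{\Omega(k)}$ | [6] |
| Size of semidefinite relaxations of constraint satisfaction problems | exponential | [7] |
| Resolution width | EXPTIME-complete | [8] |
| Weisfeiler–Leman equivalence | EXPTIME-complete | [9, 10] |
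| Constant accuracy for $\tau_k$, $k$ in the input | EXPTIME-complete | this paper |

**Contribution.** Our main result is an analogue of the PCP theorem for the value of the relaxation.

**Theorem 1.1.** *There is an absolute constant $\varepsilon>0$ with the following property. For every language in EXPTIME, one can compute in polynomial time, from a given word, a simple graph $G$ and positive integers $k,m$ such that:*

1. *if the word is in the language, then $\tau_k(G)=m$;*
2. *otherwise $\tau_k(G)\le(1-\varepsilon)m$;*
3. *in both cases, the maximum cut of $G$ is at most $(1-\varepsilon)m$.*

**Corollary 1.2.** *Consider deterministic algorithms that, given $G$ and $k$, return $\tau_k(G)$ within relative error $\varepsilon/3$. One of them runs in time $2^{O(n)}$. For some $\beta>0$, none runs in time $O(2^{n^\beta})$. None runs in polynomial space unless PSPACE = EXPTIME.*

The proof has three parts.

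1. In Section 3 we show that a pseudo-expectation violating few clauses can be conditioned so that, up to an exponentially small error, its violations are confined to a small *fixed* set of tests.
2. In Section 4 we hide one step of an exponentially long computation in a secret-shared *core*. Linear *channels* connect the output of the step back to its input.
3. In Section 5 we show that passing information through a channel uses nearly all of the available degree. The relaxation can then see that input and output have the same law, but not that they are equal. It therefore decides the existence of a stationary distribution.

**Origin of the ideas.** The closest precedent is Berkholz's work [8], where a switch can be crossed only by using all available pebbles. Kalai, Raz and Rothblum [11] showed that no-signaling proofs capture exponential time, using exponentially many possible questions. Computing with a stationary distribution on a loop is the mechanism of [12].

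Our testers adapt secure multiparty computation [13] to zero-knowledge proofs, in the spirit of [14, 15]. Sharing a secret at a place of high degree comes from [16], and multiplying by an error-locator polynomial is as in [17]. Splitting a moment matrix into classes of characters is due to Grigoriev [18] and Schoenebeck [19]. Lemma 3.1 is a polynomial version of repeated Grover search [20].

## 2 Notation and preliminary results

We identify a bit $b\in\mathbb F_2$ with the sign $(-1)^b$. A clause has three literals, not necessarily distinct.

**Pseudo-expectations.** Let $L$ have order $k$.

- **(P1)** A nonnegative function of at most $k$ variables is the square of such a function. So $L$ restricts to a probability distribution $\Pr_L$ on any $k$ variables.
- **(P2)** If $\Xi$ is a sum of squares of functions of degree at most $\Delta$ and $L(\Xi)>0$, then $L(\Xi\,\cdot)/L(\Xi)$ has order $k-\Delta$. We call this *conditioning at cost $\Delta$*.
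- **(P3)** Let $V$ be a sum of at most $K$ functions with values in $\{0,1\}$, each of at most $r$ variables. If a univariate polynomial $h$ is nonnegative on $[0,K]$, then $h(V)$ is a sum of squares of degree $O(r\deg h)$. This follows from the Markov–Lukács theorem, since $V$ and $K-V$ are sums of squares.

For $0<t\le K/2$ and $0<\zeta\le1/2$, a rescaled Chebyshev polynomial $h$ of degree $O(\sqrt{K/t}\,\log(1/\zeta))$ satisfies

$$h(0)=1,\qquad |h|\le1\text{ on }[0,K],\qquad h^2\le\zeta\text{ on }[t,K].\tag{1}$$

**Polynomials over finite fields.** Let $\mathbb F$ be a field of characteristic two with $q$ elements and trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. The *degree* of a polynomial in $\mathbb F[X_1,\dots,X_c]$ means its largest degree in a single variable.

- **(F1)** Any set of fewer than $r^c$ points lies in the zero set of a nonzero polynomial of degree $<r$.
- **(F2)** A nonzero polynomial of degree $<r$ vanishes on at most a fraction $cr/q$ of $\mathbb F^c$.
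- **(F3)** A function on a grid $A^c$ that has degree $<r\le|A|$ on every axis-parallel line is given by a unique polynomial of degree $<r$.

**Results from complexity theory.**

**Theorem 2.1** (Fortnow and Lund [21]). *Every language in EXPTIME has a public-coin interactive proof, with error at most $1/3$, whose verifier uses polynomial space and exponential time.*

**Theorem 2.2** (PCPs of proximity [22, 23]). *There are $\kappa\in(0,1)$ and a polynomial-time algorithm that turns a Boolean circuit with input $x$ into a list of clauses in $x$ and auxiliary variables, with the following properties. Every accepted $x$ extends to a satisfying assignment. If $x$ has relative distance at least $1/24$ from every accepted input, then every extension violates at least a fraction $\kappa$ of the clauses.*

**Balance systems.** A *balance system* in variables $z_1,\dots,z_s$ consists of:

- a set $\Phi$ of polynomials over $\mathbb F_2$ of total degree at most two, which contains every $z_i^2-z_i$ and has a common zero;
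- three pairs $(I_e,J_e)$, $e=1,2,3$, of index tuples with $|I_e|=|J_e|\le s$.

A distribution on the common zeros of $\Phi$ is *$\xi$-balanced* if, for each $e$, the laws of $z_{I_e}$ and $z_{J_e}$ are within total variation distance $\xi$.

**Lemma 2.3.** *For every language in EXPTIME there is a polynomial-time map from words to balance systems with the following properties. A word in the language yields a system with a $0$-balanced distribution. Any other word yields a system with no $2^{-s}$-balanced distribution. In neither case is a point mass $2^{-s}$-balanced.*

The proof is in Appendix A.1.

## 3 Turning violations into erasures

**Lemma 3.1.** *Let $\nu_1,\dots,\nu_K$ be $\{0,1\}$-valued functions of at most $r$ variables each, and let $p$ be a sum of nonnegative functions of at most $r'$ variables each. Let $h$ be a nonconstant polynomial with $h(0)=1$ and $|h|\le1$ on $[0,K]$, and put*

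$$b:=\min\Big\{\max_{x\in[0,K]}x\,h(x)^2,\ K\max_{x\in[1,K]}h(x)^2\Big\}.$$

*Suppose $L(\sum_i\nu_i)\le t$ and $L(p)\le t'$, with $t\ge1$ and $t'>0$. Then conditioning at cost $O(tr\deg h)$ gives $L'$ and a set $E$ with*

$$|E|\le4t,\qquad L'\Big(\sum_{i\notin E}\nu_i\Big)\le2b,\qquad L'(p)\le4t',$$

*provided that the order of $L$ exceeds this cost by $r+r'$.*

*Proof.* Start with $E=\emptyset$ and write $V=\sum_{i\notin E}\nu_i$. The polynomial $u(x)=(1-h(x)^2)/x$ is nonnegative on $[0,K]$, and

$$1=h(V)^2+\sum_{i\notin E}\nu_i\,u(V).$$

By (P3), every term is a sum of squares. So this identity writes $L$ as a mixture of conditioned functionals. In the branch of $\nu_iu(V)$, add $i$ to $E$. This lowers $V$ by exactly one in that branch.

If $L(h(V)^2)<1/2$, the mean of $L(V+(t/t')p)$ over the branches drops by more than $1/2$. Pass to a branch where it drops that much, and repeat. This quantity is nonnegative and initially at most $2t$. After at most $4t$ steps we therefore have $L(h(V)^2)\ge1/2$ and $L(p)\le2t'$.

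Now condition on $h(V)^2$. Since $(1-h(V)^2)p$ is a sum of squares, $L'(p)\le4t'$. It remains to see that $L(Vh(V)^2)\le b$. The first bound in $b$ is (P3). The second follows from (P3) and the identity $\nu_ih(V)^2=\nu_ih(1+V-\nu_i)^2$. ∎

**Proposition 3.2.** *For each $\theta\in(0,1)$ there is $C_\theta$ such that the following holds for every $\epsilon\in(0,\theta/4)$ and all large $K$. Let $v_1,\dots,v_K$ be the fractions of violated clauses in $K$ lists, each involving at most $K^{1/5}$ variables. Put $\Delta=C_\theta\epsilon^{1/3}K$. If $L$ has order at least $2\Delta$ and $L(\sum_iv_i)\le\epsilon K$, then conditioning at total cost at most $\Delta$ gives $L'$ and a set $E$ with*

$$|E|\le\Delta,\qquad\sum_{i\notin E}\Pr\nolimits_{L'}[v_i\ge\theta]\le2^{-K^{1/5}}.$$

*Proof.* Put $\epsilon_j=4^{-j}\cdot2\epsilon/\theta$ and $\theta_j=\theta(j+1)/(j+2)$. We construct $L_j$ and $E_j$ with

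$$\sum_{i\notin E_j}\Pr\nolimits_{L_j}[v_i\ge\theta_j]\le\epsilon_jK.$$

For $L_0=L$ and $E_0=\emptyset$, this is Markov's inequality.

Suppose $\epsilon_jK>1$. Set $\gamma=(\theta_{j+1}-\theta_j)/2$ and $t'=\epsilon_{j+1}K/6$. Sample $O_\theta(\log^5(1/\epsilon_j))$ clauses from each list, and let $\hat v_i$ be the violated fraction of the sample. Let $p_i$ be the indicator of $|\hat v_i-v_i|\ge\gamma$. By Hoeffding's inequality, the average of $p_i$ over samples is pointwise at most $t'/K$. Fix samples for which $L_j(\sum_ip_i)\le t'$.

For $i\notin E_j$, let $\nu_i$ be the indicator of $\hat v_i\ge\theta_j+\gamma$. For $i\in E_j$, let $\nu_i=0$. Then, for $i\notin E_j$,

$$\nu_i\le\mathbf 1[v_i\ge\theta_j]+p_i,\qquad\mathbf 1[v_i\ge\theta_{j+1}]\le\nu_i+p_i.$$

Apply Lemma 3.1 with $p=\sum_ip_i$ and $t=2\epsilon_jK$, taking $h$ from (1) with $h^2\le t'/K$ on $[t',K]$. Then $b\le t'$. Adding the resulting set to $E_j$ gives the claim for $j+1$. This round adds at most $8\epsilon_jK$ indices and costs

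$$O_\theta\big(K\epsilon_j^{1/2}\log^6(1/\epsilon_j)\big)=O_\theta\big(K\epsilon_j^{1/3}\big).$$

Both bounds decrease geometrically in $j$.

Once $\epsilon_jK\le1$, apply Lemma 3.1 to the exact indicators $\mathbf 1[v_i\ge\theta]$, $i\notin E_j$. Take $t=1$, $p=0$, and $h^2\le2^{-K^{1/5}}/(2K)$ on $[1,K]$. This adds at most four indices and costs $O(K^{9/10})$. ∎

## 4 Encoding a balance system as a graph

### 4.1 Two coding tools

Given a linear code $C\subseteq\mathbb F_2^\rho$ and a linear map $\pi:\mathbb F_2^\rho\to\mathbb F^\ell$, we call $\pi(y)$ the *symbol* of $y$. A vector $\phi\in\mathbb F_2^\rho$ *represents* $u\in\mathbb F^\ell$ if $\langle\phi,y\rangle=\mathrm{Tr}\langle u,\pi(y)\rangle$ for all $y\in C$.

**Lemma 4.1.** *For every $\delta<1/4$ that is a power of $1/2$, there is $\eta\in(0,1)$ such that the following holds. For large $q$ and $\ell\le\delta q/2$, one can construct in time polynomial in $q$ a pair $(C,\pi)$ with $q\le\rho=O(q\log q)$ and $\pi(C)=\mathbb F^\ell$, such that:*

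1. *every codeword with nonzero symbol has weight $>\eta\rho$;*
2. *every representative has weight at most $(\frac12+\delta)\rho$;*
3. *every representative of a nonzero $u$ has weight at least $(\frac12-\delta)\rho$.*

Linear duality gives two consequences.

- **(C1)** The symbol of a codeword is determined by its bits outside any set of at most $\eta\rho$ coordinates. Every $u$ has a representative vanishing on that set.
- **(C2)** For a uniformly random codeword with a given symbol, the joint law of fewer than $(\frac12-\delta)\rho$ specified bits does not depend on the symbol.

Next, let $D\subseteq\mathbb F_2^r$ be a linear code, $\Pi$ an $\mathbb F_2$-linear map, and $\Gamma$ a list of polynomials over $\mathbb F_2$ of total degree at most two. Call $x$ *valid* if $x\in D$ and $\Gamma(\Pi x)=0$.

**Lemma 4.2.** *There are an absolute $\theta\in(0,1/8)$ and a polynomial-time construction of a **tester** for $(D,\Pi,\Gamma)$. It consists of one list of clauses for each coordinate of $x$, in $x$ and auxiliary variables. Each valid $x$ has a nonempty finite set of **transcripts**, and certain functions of a transcript are called **sites**. The following hold.*

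- **(T1)** *A transcript of $x$ determines an extension of $x$ satisfying all clauses. Each variable is determined by a single site, and so is the triple of variables of each clause.*
- **(T2)** *Any $t$ sites have a set of at most $2t$ **exposed** coordinates with the following property. If valid words $x,x'$ agree on them, some bijection between their transcripts preserves these sites.*
- **(T3)** *If $\Gamma$ is empty, all transcripts together form an $\mathbb F_2$-vector space, on which $x$ and the sites are linear.*
- **(T4)** *For an arbitrary assignment, let $\mathcal U$ be a set of coordinates whose lists have violated fraction $<2\theta$. Then $x|_{\mathcal U}$ extends to a word of $D$. If $\mathcal U\neq\emptyset$ and all such extensions have the same image under $\Pi$, then they are valid.*

Both lemmas are proved in the Appendix. A tester with empty $\Gamma$ is called *linear*.

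### 4.2 Sharing a solution

Every tester used below is built from data of size at most $q^5$ when $q$ is large. Fix an absolute constant $c\ge10$ such that these testers have at most $q^{c/5}$ variables. Put

$$\delta=2^{-8c},\qquad\Lambda=4c\,\delta^{-c-1}.$$

Given a balance system, let $\ell=s+c|\Phi|$. Let $q$ be the least power of two that exceeds both $2\ell/\delta$ and a large absolute constant. Take $(C,\pi)$ from Lemma 4.1, and set

$$g=q/32,\qquad d=\delta q,\qquad N=q^c\rho,\qquad k=\lfloor(\tfrac14+2\delta)N\rfloor.$$

Fix $A\subseteq\mathbb F$ with $|A|=16g$.

Choose distinct primes $g_1,\dots,g_c\in[g,2g]$ and irreducible polynomials $Z_t\in\mathbb F_2[X_t]$ of degree $g_t$. This takes deterministic polynomial time [24]. The numbers $\log_2q,g_1,\dots,g_c$ are pairwise coprime, so

$$\mathbb K:=\mathbb F[X_1,\dots,X_c]/(Z_1,\dots,Z_c)$$

is a field. Each class has a unique reduced representative, of degree $<g_t$ in $X_t$. In particular, **every nonzero polynomial of degree $<g$ is invertible in $\mathbb K$.**

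Let $\mathrm{cf}:\mathbb K\to\mathbb F$ extract the coefficient of $(X_1\cdots X_c)^{d-1}$ from the reduced representative. Interpolation gives weights $\omega$ with

$$\sum_{\alpha\in A^c}\omega(\alpha)F(\alpha)=\mathrm{cf}(F)\qquad\text{whenever }\deg F<16g.\tag{2}$$

A *sharing* of a common zero $z$ of $\Phi$ consists of polynomials $P_1,\dots,P_s$ of degree $<3g$, with $P_i=z_i$ in $\mathbb K$, and polynomials $R_{\varphi,t}$ of degree $<6g$ with

$$\varphi(P)=\sum_{t=1}^cZ_tR_{\varphi,t}\qquad(\varphi\in\Phi).\tag{3}$$

For example, $P=z$, $R=0$ is a sharing.

**Lemma 4.3.** *If $Q\ne0$ has degree $<g$, the residues modulo $Q$ of a uniformly random sharing of $z$ have a joint law that does not depend on $z$.*

*Proof.* Let $Q'$ be the reduced inverse of $Q$, and let $z'$ be another common zero. Given a sharing $(P,R)$ of $z$, put $P'=P+(z'-z)QQ'$. Then $\varphi(P')-\varphi(P)=QH_\varphi$ for a polynomial $H_\varphi$. The left side vanishes in $\mathbb K$, hence so does $H_\varphi$.

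Successive division gives $H_\varphi=\sum_tZ_tH_{\varphi,t}$ without increasing the degree in any variable. Put $R'_{\varphi,t}=R_{\varphi,t}+QH_{\varphi,t}$. This injects the sharings of $z$ into those of $z'$ and preserves residues modulo $Q$. By symmetry it is a bijection. ∎

### 4.3 Building the core and the channels

A *block* over $\alpha\in\mathbb F^c$ is a group of $\rho$ Boolean variables. Its $i$-th bit lies in the *row* $(\alpha,i)$, so there are $N$ rows. Tuples shorter than $\ell$ are padded with zeros.

**The core.** Over each $\alpha\in A^c$ we place a main block and, for $e=1,2,3$, an entry block and an exit block. Their intended symbols are, respectively,

$$(P,R)(\alpha),\qquad\omega(\alpha)P_{I_e}(\alpha),\qquad\omega(\alpha)P_{J_e}(\alpha).\tag{4}$$

The core has two kinds of testers.

- For each $\alpha\in A^c$, a tester with $D=C^7$ and $\Pi=\pi^{\oplus7}$ checks that the seven symbols are related as in (4) and satisfy (3) evaluated at $\alpha$.
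- For each axis-parallel line of $A^c$, a linear tester checks that the main blocks on it lie in $C$. It also checks that their symbols have degree $<3g$ along the line in the $P$-coordinates, and $<6g$ in the $R$-coordinates.

**The channels.** Channel $e$ has vectors $y_0,\dots,y_\Lambda$ and $w_1,\dots,w_\Lambda$ in $\mathbb F_2^N$, each with one block over every point of $\mathbb F^c$. Over $A^c$, the blocks of $y_0$ and $y_\Lambda$ are the entry and exit blocks for $e$. Elsewhere they are the constant zero. All other blocks are new variables.

*Layer* $j$ imposes the $N$ *row equations*

$$y_j=y_{j-1}+w_j.$$

It also has a linear tester for each line parallel to the axis $t\equiv j\pmod c$. This tester checks that the blocks of $w_j$ on the line lie in $C$ and that

$$\sum_{\alpha\in\text{line}}\alpha_t^{\,i}\,\pi(w_{j,\alpha})=0\qquad(0\le i<2d).$$

Let $W_j$ be the space of vectors valid for all testers of layer $j$. By duality:

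- **(W)** A vector $\phi$ lies in $W_j^\perp$ if and only if each block $\phi_\alpha$ represents some $F(\alpha)$, where $F:\mathbb F^c\to\mathbb F^\ell$ has degree $<2d$ on every line parallel to the axis $t$.

### 4.4 The reduction

**Algorithm 1.** *Input:* a balance system. *Output:* $(G,k,m)$.

1. Form the lists of all testers. For each row equation, form a list of at most four clauses expressing it. This gives $K$ lists, with $N\le K=O(N)$, each attached to a row.
2. Repeat the lists cyclically up to a common length. Each violated fraction remains at least half of what it was. Let $M$ be the total number of clauses.
3. Create a vertex for each variable and a vertex $o$. A variable is read as true when it is on the side of $o$.
4. For each clause, create a complete graph on six new vertices. Join the first three to the variables of the clause, by an edge for a negative literal and by a new path of length two for a positive one. Join the fourth to $o$.
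5. Give each clause the quota $9+(\text{its number of joining edges})$. Let $m\le16M$ be the sum of the quotas.

The *loss* of a clause is its quota minus the number of its edges that are cut. It is nonnegative, and $m-\mathrm{cut}$ is the sum of the losses.

Zero loss means that all joining edges are cut and the six vertices split evenly. Once the joining edges are cut, an even split is possible exactly when the first four vertices are not all on one side. So a satisfied clause can be given loss zero, while a violated clause has loss at least one. By (P1), $\tau_k(G)\le m$.

## 5 Analysing the relaxation

### 5.1 From a balanced distribution to a pseudo-expectation

**Proposition 5.1.** *If the balance system has a $0$-balanced distribution, then $\tau_k(G)=m$.*

Draw $z$ from this distribution. Then draw a uniform sharing of $z$, independent uniform codewords with the symbols (4), and independent uniform transcripts for the core testers. Call this probability space $\Omega_0$, with expectation $\mathbf E$.

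For channel $e$, let $\Omega_e$ be the $\mathbb F_2$-vector space of all choices of $y_1,\dots,y_{\Lambda-1}$ and of transcripts for its testers. The row equations are *not* imposed. Every real function on $\Omega_0\times\Omega_1\times\Omega_2\times\Omega_3$ is uniquely a sum of terms $f\chi_\psi$. Here $f$ is a function on $\Omega_0$, each $\psi^e$ is a linear form on $\Omega_e$, and $\chi_\psi=(-1)^{\psi^1+\psi^2+\psi^3}$.

In addition to the sites of the testers, we regard the three bits of each row equation as a *row site*, which exposes its row. A term is *supported* by a set $\mathcal T$ of sites if $f$ depends only on the core data in these sites and $\psi$ only on their channel data. By Fourier expansion, a function determined by $\mathcal T$ is a sum of terms supported by $\mathcal T$.

A *potential* of $\psi^e$ is a sequence $\phi=(\phi_1,\dots,\phi_\Lambda)$ in $\mathbb F_2^N$ such that, on $\Omega_e$,

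$$\psi^e=\sum_{j=1}^{\Lambda}\langle\phi_j,w_j\rangle+\sum_{j=1}^{\Lambda-1}\langle\phi_j+\phi_{j+1},y_j\rangle.$$

Since the interior $y_j$ are free coordinates, we have:

- **(S)** If $\psi$ is supported by $\mathcal T$, then $\phi_j$ and $\phi_{j+1}$ differ only in rows where $\mathcal T$ has a row site in layer $j$ or $j+1$ of this channel.

A vector in $\mathbb F_2^N$ has *label* $\sigma=H/Q$ if the following hold:

- $Q\neq0$ has degree $<d$, and $H$ is an $\ell$-tuple of polynomials of degree $<3d$;
- wherever $Q(\alpha)\ne0$, its block over $\alpha$ is within Hamming distance $\delta\rho$ of a representative of $\sigma(\alpha)$.

Labels are compared as tuples of rational functions. They have images in $\mathbb K^\ell$ because $Q$ is invertible. A potential has *label $\sigma$ at $j$* if both $\phi_j$ and $\phi_{j+1}$ have label $\sigma$.

**Lemma 5.2.** *Two vectors with different labels differ in at least $(\frac12-(3c+3)\delta)N$ rows. In particular, a vector has at most one label. If two vectors and their sum all have labels, then the labels add.*

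*Proof.* If $H/Q\ne H'/Q'$, then $QQ'(HQ'-H'Q)$ has a nonzero coordinate of degree $<6d$. By (F2), this coordinate is nonzero on at least a fraction $1-6c\delta$ of the points. Over each such point, the two blocks differ in at least $(\frac12-3\delta)\rho$ bits, by Lemma 4.1. This proves the first claim.

If the three labels did not add, (F2) would give a point where all three are defined and their sum is nonzero. That sum would have a representative of weight at most $3\delta\rho$, which is impossible. ∎

Divide each half of a channel into $2\delta^{-c-1}$ *windows* of $c$ consecutive layers.

**Lemma 5.3.** *If $|\mathcal T|<N$, each half of each channel contains a window with the following property. For every potential of a form supported by $\mathcal T$, the vectors $\phi_j$ in that window have a common label.*

*Proof.* Choose a window with fewer than $\delta^{c+1}N/2$ sites of $\mathcal T$. These sites expose fewer than $\delta^{c+1}N$ rows. So the set $S$ of points with more than $\delta\rho$ exposed rows has fewer than $d^c$ elements.

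Let $j$ lie in the window, and let $w\in W_j$ vanish on the exposed rows. By (T2) and (T3), $w$ has transcripts on which the sites of $\mathcal T$ vanish. Setting all other channel data to zero gives $\langle\phi_j,w\rangle=0$. Hence $\phi_j$ agrees, outside the exposed rows, with an element of $W_j^\perp$. Let $F_j$ be the function that (W) assigns to this element.

By (S) and Lemma 4.1, the $F_j$ in the window agree outside $S$. Take $Q\neq0$ of degree $<d$ vanishing on $S$. Then $H=QF_j$ does not depend on $j$. The window uses every axis, so $H$ has degree $<3d$ by (F3). The common label is $H/Q$. ∎

For a potential $\phi$ in channel $e$ and a label $\sigma$, define the following $\mathbb F_2$-valued functions on $\Omega_0$:

$$B_e^-(\phi,\sigma)=\langle\phi_1,y_0\rangle+\mathrm{Tr}\,\mathrm{cf}\langle\sigma,z_{I_e}\rangle,$$

$$B_e^+(\phi,\sigma)=\langle\phi_\Lambda,y_\Lambda\rangle+\mathrm{Tr}\,\mathrm{cf}\langle\sigma,z_{J_e}\rangle.$$

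Their sum $B_e$ is additive in $(\phi,\sigma)$. If each $\psi^e$ has a potential $\phi^e$ with a label $\sigma^e$, fix one such choice for $\psi$ and set

$$L(f\chi_\psi):=\mathbf E\Big[f\prod_{e=1}^3(-1)^{B_e(\phi^e,\sigma^e)}\Big].\tag{5}$$

Otherwise set $L(f\chi_\psi)=0$. This defines a linear functional.

**Lemma 5.4.** *If $f\chi_\psi$ is supported by a set $\mathcal T$ of at most $2k$ sites, then (5) does not depend on the choice of potentials and labels.*

*Proof.* **Changing a potential.** Two potentials of $\psi^e$ differ by a constant sequence $\phi^*\in\bigcap_jW_j^\perp$. By (W) and (F3), the blocks of $\phi^*$ represent the values of a polynomial tuple $F$ of degree $<2d$. Adding $\phi^*$ adds $F$ to every label. By (2),

$$\langle\phi^*,y_0\rangle=\mathrm{Tr}\,\mathrm{cf}\langle F,P_{I_e}\rangle=\mathrm{Tr}\,\mathrm{cf}\langle F,z_{I_e}\rangle,$$

and likewise at the exit. So $B_e$ is unchanged.

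**Changing a label.** Suppose that $\phi=\phi^e$ has labels $\sigma\ne\sigma'$ at $j<j'$. Put

$$\Theta=f\,(-1)^{B_e^-(\phi,\sigma)+B_e^+(\phi,\sigma')}\prod_{e'\ne e}(-1)^{B_{e'}(\phi^{e'},\sigma^{e'})},$$

and let $u=\mathrm{Tr}\,\mathrm{cf}(\sigma+\sigma')\in\mathbb F_2^\ell$. The two values of (5) are

$$\mathbf E\big[\Theta(-1)^{\langle u,z_{J_e}\rangle}\big]\quad\text{and}\quad\mathbf E\big[\Theta(-1)^{\langle u,z_{I_e}\rangle}\big].$$

Since $z_{I_e}$ and $z_{J_e}$ have the same law, it suffices to prove that $\mathbf E[\Theta\mid z]$ is constant.

Apply Lemma 5.2 to $\phi_{j+1}$ and $\phi_{j'}$. By (S), layers $j+1,\dots,j'$ of channel $e$ contain at least $(\frac12-(3c+3)\delta)N$ row sites of $\mathcal T$. Discard all row sites in these layers. At most $4c\delta N$ sites remain, and they expose at most $8c\delta N$ rows.

The set $S$ of points with more than $\rho/4$ exposed rows therefore has size at most $32c\delta q^c<(g/2)^c$. Take a nonzero polynomial of degree $<g/2$ vanishing on $S$. Multiply it by the squares of the denominators of the four labels in $\Theta$. The product $Q^*$ has degree $<g$. Let $\mathcal Z\supseteq S$ be its zero set.

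By (S), $\phi_1$ differs from $\phi_j$ only in exposed rows. So for $\alpha\notin\mathcal Z$, the block $\phi_{1,\alpha}$ agrees with a representative of $\sigma(\alpha)$ outside the exposed rows and at most $\delta\rho$ further rows. Thus $B_e^-(\phi,\sigma)$ is the sum of three terms: a function of the blocks over $\mathcal Z$, a function of the entry bits in these exceptional rows, and the trace of

$$\sum_{\alpha\in A^c\setminus\mathcal Z}\omega(\alpha)\langle\sigma,P_{I_e}\rangle(\alpha)+\mathrm{cf}\langle\sigma,P_{I_e}\rangle.\tag{6}$$

Expression (6) is linear in $P$. If $Q^*$ divides $P$, then $\langle\sigma,P_{I_e}\rangle$ is a polynomial of degree $<16g$ vanishing on $\mathcal Z$, and (6) is zero by (2). So (6) depends only on $P$ modulo $Q^*$.

The same reasoning applies to $B_e^+(\phi,\sigma')$, comparing $\phi_\Lambda$ with $\phi_{j'+1}$. It also applies to both ends of the other two channels. By (T2), the average of $f$ over the core transcripts depends only on core bits in exposed rows.

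After this averaging, $\Theta$ is a function of the residues modulo $Q^*$, the blocks over $\mathcal Z$, and at most $(\frac14+\delta)\rho$ specified bits of each other block. The symbols over $\mathcal Z$ are determined by the residues. By (C2), $\mathbf E[\Theta\mid P,R]$ depends only on the residues. Lemma 4.3 now shows that $\mathbf E[\Theta\mid z]$ is constant. ∎

*Proof of Proposition 5.1.* The zero potential gives $L(1)=1$. We claim that $L(p^2)\ge0$ whenever $p=\sum_af_a\chi_{\psi_a}$, with each term supported by a set $\mathcal T_a$ of at most $k$ sites.

Call $a$ and $b$ equivalent if $\psi_a+\psi_b$ has a potential in every channel. Potentials add, so this is an equivalence relation. Inequivalent pairs contribute zero to $L(p^2)$.

Fix a class and an index $0$ in it. In each channel, choose a half containing at most $k/2$ sites of $\mathcal T_0$. For $a$ in the class, fix a potential $\phi_a^e$ of $\psi_a^e+\psi_0^e$. By Lemma 5.3 it has a label $\sigma_a^e$ within the chosen half. It has no other label within that half. Otherwise, by Lemma 5.2 and (S), the half would contain at least

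$$(\tfrac12-(3c+3)\delta)N>3k/2$$

sites of $\mathcal T_a\cup\mathcal T_0$.

For $a,b$ in the class, apply Lemma 5.3 to $\mathcal T_a\cup\mathcal T_b\cup\mathcal T_0$, which has at most $3k<N$ sites. By Lemma 5.2, the potential $\phi_a^e+\phi_b^e$ of $\psi_a^e+\psi_b^e$ has the label $\sigma_a^e+\s�igma_b^e$. Lemma 5.4 allows us to use it in (5), which gives

$$L(f_af_b\chi_{\psi_a+\psi_b})=\mathbf E[\Theta_a\Theta_b],\qquad\Theta_a:=f_a\prod_e(-1)^{B_e(\phi_a^e,\sigma_a^e)}.$$

The class contributes $\mathbf E[(\sum_a\Theta_a)^2]\ge0$, and the claim follows.

Now put $o$ on the side "true". Place the new vertices of each clause so as to minimize its loss. By (T1), every vertex becomes a $\pm1$-valued function of one site. So $L$ induces a pseudo-expectation of order $k$ for $G$.

The clauses of the testers have loss identically zero. Consider a row equation in layer $j$, and let $\chi$ be the product of the signs of its three bits. As a potential, take the unit vector of that row for $\phi_j$ and zero for all other layers. It has label $0$, and (5) gives $L(\chi)=1$. The loss of each clause of this equation is a function of one site, lying between $0$ and $8(1-\chi)$. So $L$ vanishes on it. Hence $L(\mathrm{cut})=m$. ∎

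### 5.2 From a nearly optimal pseudo-expectation to a balanced distribution

**Proposition 5.5.** *There is an absolute $\epsilon>0$ with the following property. If a pseudo-expectation $L$ of order $k$ satisfies $L(\mathrm{cut})\ge m-\epsilon M$, then the balance system has a $2^{-s}$-balanced distribution. If $L$ is evaluation at a point, this distribution is a point mass.*

*Proof.* **Fixing the erasures.** Average $L$ with its image under $x\mapsto-x$, and condition on $o$ being true. This costs one and preserves $L(\mathrm{cut})$. By (P1), the violated fractions of the $K$ lists now satisfy $L(\sum_iv_i)\le\epsilon K$.

Since $K=O(N)$, we can choose $\epsilon$ so that $\Delta+2\le\eta\delta^cN$ in Proposition 3.2. Each list involves at most $q^{c/5}\le K^{1/5}$ variables. We obtain $L'$ of order $k'\ge(\frac14+\delta)N$ and a set $E$ of lists with

$$|E|<\eta\delta^cN,\qquad\sum_{i\notin E}\Pr\nolimits_{L'}[v_i\ge\theta]\le\zeta:=2^{-q^2}.\tag{7}$$

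Call a row *erased* if a list in $E$ is attached to it. The set $S$ of points with more than $\eta\rho$ erased rows has fewer than $d^c$ elements. Fix $Q\ne0$ of degree $<d$ vanishing on $S$.

**Decoding the core.** The core blocks contain $7\cdot2^{-c}N\le k'$ bits, so $L'$ gives them a true joint distribution. By (7), with probability at least $1-\zeta$, the conclusion of (T4) holds for all core testers, with $\mathcal U$ the unerased coordinates.

On this event, (C1) assigns a unique symbol to every core block over a point outside $S$. These symbols satisfy the relations (3) and (4) pointwise. On each line, they agree outside $S$ with polynomials of the prescribed degrees.

Multiply the main symbols by $Q$ and extend them by zero on $S$. By (F3), this gives polynomials $\tilde P_i,\tilde R_{\varphi,t}$ of degree $<6g+d$. They satisfy

$$Q^2\varphi(\tilde P/Q)=Q\sum_tZ_t\tilde R_{\varphi,t}$$

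on $A^c$, both sides being zero on $S$. Both sides are polynomials of degree $<16g$, so this is an identity.

Therefore $z:=\tilde P/Q\in\mathbb K^s$ is a common zero of $\Phi$. In particular it is Boolean. Outside the event, let $z$ be a fixed common zero. We show that the law of $z$ is $2^{-s}$-balanced. If $L$ is a point evaluation, then so is $L'$, and this law is a point mass.

**Reading a parity.** Multiply $Q$ by a monomial and a scalar to obtain $F$ of degree $<2d$ with $\mathrm{cf}(F)=1$. Fix a channel $e$ and $u\in\mathbb F_2^\ell$. Choose $u'\in\mathbb F^\ell$ with coordinatewise trace $u$.

For $\alpha\notin S$, use (C1) to choose a representative $\phi_\alpha$ of $F(\alpha)u'$ that vanishes on the erased rows. For $\alpha\in S$, put $\phi_\alpha=0$. The resulting vector $\phi\in\mathbb F_2^N$ has weight at most $(\frac12+\delta)N$. By (W), it is orthogonal to every $W_j$.

On the event above, (2) gives

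$$\langle\phi,y_0\rangle=\mathrm{Tr}\,\mathrm{cf}\big((F/Q)\langle u',\tilde P_{I_e}\rangle\big)=\mathrm{Tr}\big(\mathrm{cf}(F)\langle u',z_{I_e}\rangle\big)=\langle u,z_{I_e}\rangle.$$

In the same way, $\langle\phi,y_\Lambda\rangle=\langle u,z_{J_e}\rangle$.

**Crossing the channel.** Transform the monomial $(-1)^{\langle\phi,y_0\rangle}$ into $(-1)^{\langle\phi,y_\Lambda\rangle}$ by replacing $y_{j-1}$ with $y_j$, one line of layer $j$ at a time. Every intermediate monomial $Y$ has degree at most $(\frac12+\delta)N$. Each of the $\Lambda q^{c-1}$ steps multiplies $Y$ by a monomial

$$\chi=(-1)^{\langle\phi|_{\text{line}},\,y_{j-1}+y_j\rangle}$$

of degree at most $2q\rho$.

We have $\chi=1$ whenever the unerased row equations on the line hold and the unerased bits of $w_j$ on it extend to a valid word. By (7) and (T4), $\Pr_{L'}[\chi=-1]\le\zeta$.

Write $Y=Y_1Y_2$ with $\deg Y_1\le k'$ and $\deg Y_2+\deg\chi\le k'$. The Cauchy–Schwarz inequality gives

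$$|L'(Y)-L'(Y\chi)|^2\le L'(Y_1^2)\,L'\big(Y_2^2(1-\chi)^2\big)\le4\zeta.$$

So corresponding Fourier coefficients of the laws of $z_{I_e}$ and $z_{J_e}$ differ by at most $2\Lambda q^{c-1}\sqrt\zeta+4\zeta$. Their total variation distance is at most $2^s$ times this. Since $s\le q$ and $q$ is large, it is at most $2^{-s}$. ∎

### 5.3 Proof of the main results

*Proof of Theorem 1.1.* Compose Lemma 2.3 with Algorithm 1. The constants $c,\delta,\eta,\Lambda,\theta,\epsilon$ are absolute, and $q$ is polynomial in the length of the word. So the reduction takes polynomial time.

Statement 1 is Proposition 5.1. Since $m\le16M$, statements 2 and 3 follow from Proposition 5.5 with $\varepsilon=\epsilon/16$. ∎

*Proof of Corollary 1.2.* We may assume $k\le n$. The multilinear moment matrix has size at most $2^n$ and entries in $[-1,1]$. The feasible set contains a relative ball of radius $2^{-O(n)}$ about the identity. The ellipsoid method then gives the upper bound (see [2, Theorem 15]).

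Relative error $\varepsilon/3$ separates the first two cases of Theorem 1.1. This proves the statement on space. By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^a)$ on words of length $a$. Its graphs have $a^{O(1)}$ vertices, which proves the lower bound on time. ∎

## 6 Conclusion

Constant trace, strict feasibility, unit weights and a fixed error tolerance together do not make the Moment-SOS hierarchy tractable as the order grows. The difficulty belongs to the relaxation itself: by Theorem 1.1(3), the true optimum lies on the same side of the threshold in every hard instance.

The result has two limits. The constant $\varepsilon$ is far smaller than the 1% targeted in [1]. The order $k$ is a power of $n$, so nothing here conflicts with the second-order experiments of that paper. Whether constant accuracy is P-complete at some fixed order is not settled by our proof.

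## A Appendix

### A.1 Proof of Lemma 2.3

Add a clock modulo $2^a$, with $a$ polynomial, to the verifier of Theorem 2.1. A polynomial-size circuit then computes the next configuration $\mathsf c'$ from the current configuration $\mathsf c$, a prover's bit $u$, and a subsequent fresh coin $\gamma$. Each step advances the clock. A configuration is final when its clock reads $2^a-1$, and its successor is then the initial configuration $\mathsf c_0$.

Let $\mathrm{val}(\mathsf c)\in[0,1]$ be the best probability of reaching an accepting final configuration, defined by backward induction on the clock. Since the coins are public, $\mathrm{val}(\mathsf c_0)$ is the best acceptance probability of the protocol.

The vector $z$ lists $\mathsf c,\mathsf c',u,\gamma,1+\gamma$, a bit $b$, the bit $1+b$, the indicator $\iota$ that $\mathsf c$ is final, and all gate values. The equations express these relations. They also require $\mathsf c$ to be accepting when $\iota=b=1$. The three pairs compare

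$$\mathsf c\text{ with }\mathsf c',\qquad(\mathsf c,u,\gamma)\text{ with }(\mathsf c,u,1+\gamma),\qquad(\iota,b)\text{ with }(\iota,1+b).$$

The second pair excludes point masses.

For a word in the language, observe an optimal run at a uniformly random time. At nonfinal times, let $b$ be uniform. At the final time, set $b=1$ on an accepting event of conditional probability exactly $1/2$, using extra randomness if needed. This distribution is $0$-balanced.

For any other word, take a $\xi$-balanced distribution and put $p=\Pr[\iota=1]$. Comparing the mean clocks of $\mathsf c$ and $\mathsf c'$ gives $p\ge2^{-a}-\xi$. The second and third pairs give

$$\mathbf E[(1-\iota)\mathrm{val}(\mathsf c')]\le\mathbf E[(1-\iota)\mathrm{val}(\mathsf c)]+\xi,\qquad\mathbf E[\iota\,\mathrm{val}(\mathsf c)]\ge p/2-\xi.$$

Also $\mathbf E[\iota\,\mathrm{val}(\mathsf c')]\le p/3$. The first pair gives $\mathbf E\,\mathrm{val}(\mathsf c')\ge\mathbf E\,\mathrm{val}(\mathsf c)-\xi$. Together these imply $p\le18\xi$. Hence $\xi\ge2^{-a}/19>2^{-s}$, because $s\ge a+5$. ∎

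### A.2 Proof of Lemma 4.1

We first need $\mathbb F_2$-linear maps $\pi_0,\pi_1:\mathbb F_2^{\rho_0}\to\mathbb F$, with $\rho_0=O_\delta(\log q)$, that have two properties.

- For $(a,b)\ne(0,0)$, the form $\mathrm{Tr}(a\pi_0+b\pi_1)$ has weight within $\delta\rho_0/2$ of $\rho_0/2$.
- The code $\ker\pi_1$ has distance greater than $\eta_0\rho_0$, where $\eta_0=\eta_0(\delta)>0$.

Let $h_2$ denote binary entropy. Random maps fail with probability at most

$$2q^2e^{-\delta^2\rho_0/2}+2^{h_2(\eta_0)\rho_0}/q,$$

which is less than one for suitable constants. There are polynomially many bad events in $q$, and their conditional probabilities are easily computed as the columns are fixed. So the method of conditional expectations finds such maps.

Put $r=\delta q/2$ and $\rho=q\rho_0$. For $y=(y_a)_{a\in\mathbb F}$ with $y_a\in\mathbb F_2^{\rho_0}$, let $\mu_i(y)=\sum_aa^i\pi_0(y_a)$. Define

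$$C=\{y:\pi_1(y_a)=0\text{ for all }a,\ \mu_0(y)=\dots=\mu_{r-1}(y)=0\},$$

and $\pi=(\mu_r,\dots,\mu_{r+\ell-1})$.

The map $(\pi_0,\pi_1)$ is onto. By the nonsingularity of Vandermonde matrices, $\pi(C)=\mathbb F^\ell$, and a codeword with nonzero symbol has more than $r$ nonzero parts $y_a$. This proves (1) with $\eta=\delta\eta_0/2$.

Every representative of $u$ has parts $\mathrm{Tr}(p(a)\pi_0+b_a\pi_1)$. Here $p$ is a polynomial of degree $<2r$ whose coefficients in degrees $r,\dots,r+\ell-1$ are $u$. This gives (2). If $u\ne0$, then $p$ has fewer than $\delta q$ roots, which gives (3). ∎

### A.3 Proof of Lemma 4.2

Take a field $\mathbb F'$ of characteristic two and size $O(r)$, and a set $\mathcal A\subseteq\mathbb F'\setminus\{0\}$ of size $8r$. Extend $D$ and $\Pi$ to $\mathbb F'$ by linearity, and write $D'$ for the extended code.

**Transcripts.** A transcript of a valid $x$ consists of:

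- a polynomial $f(X)$ of degree at most $r$, with coefficients in $D'$ and $f(0)=x$;
- a tuple $\Psi(X,Y)$ of polynomials of degree at most $2r$, with $\Psi(X,0)=\Gamma(\Pi f(X))$ and $\Psi(0,Y)=0$;
- for each *message* $\mu$, meaning each $f_i(a)$ and each $\Psi(a,b)$ with $a,b\in\mathcal A$, a polynomial $p_\mu$ of degree at most $r$ with $p_\mu(0)=\mu$.

There are four kinds of parties. *Sender* $i$ sees $f_i$. *Relay* $a$ sees $f(a)$ and $\Psi(a,\cdot)$. *Checker* $b$ sees $\Psi(\cdot,b)$. Each of these also sees $p_\mu$ for its own messages. Finally, *courier* $a'\in\mathcal A$ sees all the values $p_\mu(a')$.

A site is the pair of views of a courier and another party. Its *test* checks that the two views agree and that the other party's view satisfies all the transcript conditions visible to it. For sender $i$, this includes $f_i(0)=x_i$.

**Clauses.** Encode each view by a binary code of relative distance at least $1/4$ and a common polynomial length, for instance a Reed–Solomon code concatenated with a Hadamard code. Apply Theorem 2.2 to each test. Its input consists of the two encoded views and, for a sender, an equally long repetition of $x_i$. Repeat the resulting lists cyclically to a common length.

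The list for coordinate $i$ gives equal weight to three groups: the tests of sender $i$, the tests of all relays, and the tests of all checkers. Fixing one satisfying extension for each accepted input gives (T1). Property (T3) is immediate.

**Proof of (T2).** If the sites involve more than $r$ parties, expose every coordinate. Otherwise expose the senders involved. Choose $u$ of degree at most $r$ with $u(0)=1$ that vanishes at the names of all other parties involved. Map a transcript of $x$ to

$$f'=f+(x'-x)u,$$

$$\Psi'=\Psi+\big(\Gamma(\Pi f'(X))-\Gamma(\Pi f(X))\big)u(Y),$$

$$p'_\mu=p_\mu+(\mu'-\mu)u,$$

where $\mu'$ is the new value of the message. This is a transcript of $x'$, and all the views involved are unchanged. Exchanging $x$ and $x'$ gives the inverse map.

**Proof of (T4).** Assume $\mathcal U\ne\emptyset$, and decode each view to a nearest codeword. If a test fails on the decoded views, its input has relative distance at least $1/24$ from every accepted input. So at least a fraction $\kappa/2$ of its repeated list is violated.

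Call a sender, relay or checker *good* if it passes its test with more than three quarters of the couriers. With $\theta=\kappa/96$, all senders in $\mathcal U$ are good, and so are more than half of the relays and of the checkers. Two good parties agree on a common message, because their polynomials $p_\mu$ agree at more than $4r$ points.

Interpolate at $0$ the vectors $f(a)$ of $r+1$ good relays. This gives a word of $D'$ equal to $x$ on $\mathcal U$. Applying an $\mathbb F_2$-linear projection $\mathbb F'\to\mathbb F_2$ coordinatewise gives a word of $D$ with the same property.

If all extensions have the same image, then $\Pi y=\Pi'(y|_{\mathcal U})$ on $D$, and hence on $D'$, for some linear $\Pi'$. Let $f_{\mathcal U}$ be the polynomials of the senders in $\mathcal U$. Interpolate at $Y=0$ the views of $2r+1$ good checkers. This gives a polynomial in $X$ of degree at most $2r$ that vanishes at $0$.

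At every good relay $a$, this polynomial equals $\Gamma(\Pi'f_{\mathcal U}(a))$. There are more than $2r$ good relays, so it equals $\Gamma(\Pi'f_{\mathcal U}(X))$ identically. Setting $X=0$ gives $\Gamma(\Pi'(x|_{\mathcal U}))=0$, as required. ∎
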